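\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}

\title[Time-dependent fluctuations without moment determinacy]
{Fluctuations of LES of time-dependent generalized patterned random matrices without moment determinacy}
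\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kumar, Maurya and Saha proved process convergence for the linear eigenvalue statistics (LES) of generalized patterned random matrices with Brownian motion or Ornstein--Uhlenbeck entries and monomial test functions, assuming among other things that a limiting moment sequence is M-determinate. We show that this assumption is superfluous and that their limit is always Gaussian. More generally, we take as inputs independent copies of any centered process that is H\"older continuous in all $L^q$ with a common exponent. The test functions are of class $C^{2,\delta}$ with polynomial growth ($C^{1,\delta}$ for Gaussian inputs), and the normalization is adapted to the pattern. If each input occurs boundedly often in each row, and the bound on the row size used in the normalization tends to infinity, then the LES is tight, and every limit point is a Gaussian process plus an independent weighted series of copies of the input process. For Gaussian inputs, convergence is equivalent to convergence of the covariances. For polynomial test functions we also treat centered L\'evy inputs with all moments.
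\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Wigner, Toeplitz, Hankel and circulant matrices, together with their band and block versions, belong to the class of generalized patterned random matrices of \cite{KMS1}. Such a matrix is specified by a symmetric link function $L:[N]^2\to\Z^d$, whose values we call \emph{labels}, and a symmetric set $\Delta\subset[N]^2$, where $[N]=\{1,\dots,N\}$. Given independent copies $\{a_\alpha:\alpha\in\Z^d\}$ of a real process $\{a(t);t\ge0\}$, put
\[
A_n(t)=\sum_\alpha a_\alpha(t)E_\alpha,\qquad (E_\alpha)_{ij}=\one\{(i,j)\in\Delta,\ L(i,j)=\alpha\}.
\]
The pattern $(N,L,\Delta)$ depends on $n$, while the law of $a$ does not. Let $\mu_\alpha$ be the number of ones in $E_\alpha$.

\begin{assumption}\label{ass:pattern}
There are a constant $B\ge1$ and numbers $b=b_n\ge1$ and $m=m_n\in[1,N]$, with $b_n\to\infty$, such that
\begin{enumerate}
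\item[(i)] each row of each $E_\alpha$ contains at most $B$ ones,
\item[(ii)] each row contains at most $b$ elements of $\Delta$,
\item[(iii)] $\mu_\alpha\le Bm$ for every $\alpha$.
\end{enumerate}
\end{assumption}

Condition (i) is Property B of Bose and Sen \cite{BS}. When $N\to\infty$ it is the only restriction on the pattern, since it implies (ii) and (iii) with $b=m=N$. Smaller values of $b$ and $m$ give finer information. For instance, $m=1$ is allowed for a Wigner matrix. The time-dependent \emph{linear eigenvalue statistic} (LES) of a test function $f$ is
\begin{equation}\label{eq:kappa}
\kappa_f(t)=\tau\big[\Tr f(X(t))-\E\Tr f(X(t))\big],\qquad X(t)=\frac{A_n(t)}{\sqrt b},\quad \tau=\sqrt{\frac{b}{Nm}}.
\end{equation}
We write $\kappa_p$ when $f(x)=x^p$. Our starting point is the main theorem of Kumar, Maurya and Saha \cite{KMS2}.

\begin{theorem}[\cite{KMS2}]\label{thm:KMS}
Let the link functions have Property B, let $b=m=N\to\infty$, and let $a$ be a standard Brownian motion or a stationary centered Ornstein--Uhlenbeck process. Fix $p\ge1$ and suppose that
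\begin{enumerate}
\item[(H1)] the normalized number of circuits converges for every special partition with any number $k\ge 2$ of words of length $p$,
\item[(H2)] the limiting moment sequence of $\kappa_p(1)$ is M-determinate.
\end{enumerate}
Then $\kappa_p$ converges in distribution to a continuous process. If the limit of $\kappa_p(1)$ is Gaussian, then this process is Gaussian.
\end{theorem}

For even $p$, hypothesis (H2) follows from the central limit theorem of \cite{KMS1}. For odd $p$, that paper computes the limiting moments for i.i.d.\ inputs, and obtains convergence in distribution only under a determinacy hypothesis.

More is known for individual patterns. At a fixed time, Chatterjee \cite{Cha} treated Gaussian Toeplitz matrices by a second order Poincar\'e inequality, and Adhikari and Saha \cite{AS} applied it to other classical patterns. That inequality also offers a route to asymptotic normality for general patterns at a single time, when the inputs are Gaussian and $f$ is smooth. Liu, Sun and Wang \cite{LSW} observed that the main diagonal of a Toeplitz matrix can add a non-Gaussian term to the limit. Band matrices with independent entries were studied in \cite{AZ}. Process limits for Toeplitz and circulant-type matrices with Brownian entries appear in \cite{LS,BMS}. For Wigner matrices, Borodin \cite{Bor} obtained finite dimensional limits for general process entries, and Diaz, Jaramillo and Pardo \cite{DJP} proved a functional limit theorem for a class of Gaussian entries and $C^4$ test functions.

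In this article we determine the form of the limit for every pattern satisfying Assumption \ref{ass:pattern}. Under the moment and smoothness conditions of Section \ref{subsec:proc}, Theorem \ref{thm:main} shows that $\kappa_f$ is tight and that all its limit points have the form
\[
Z_f(t)+\sum_{j\ge1}c_j(f,t)\,\tilde a_j(t),
\]
where $Z_f$ is Gaussian and the $\tilde a_j$ are copies of $a$, independent of each other and of $Z_f$. This improves Theorem \ref{thm:KMS} in four ways.
\begin{enumerate}
\item Hypothesis (H2) is removed, and the limit in Theorem \ref{thm:KMS} is Gaussian for every $p$. The infinitely many conditions (H1) are replaced by $\lceil p/2\rceil$ conditions that are necessary and sufficient (Theorem \ref{thm:gauss}).
\item The inputs need not be Gaussian, Markovian or determined by their moments. For polynomial test functions they may be centered L\'evy processes with all moments (Theorem \ref{thm:levy}).
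\item Convergence is joint, and holds for non-polynomial test functions. For Ornstein--Uhlenbeck entries, $C^1$ functions with polynomially bounded derivative are allowed, while the limit can be non-Gaussian for a Lipschitz function (Example \ref{ex:diag}).
\item The normalization \eqref{eq:kappa} yields non-zero limits for models in which the limit in Theorem \ref{thm:KMS} is zero, such as block Toeplitz matrices with growing Wigner blocks (Corollary \ref{cor:block}).
\end{enumerate}
For particular ensembles, notably Wigner matrices, fixed-time theorems are known under weaker moment and smoothness conditions (see for example \cite{Shc}). We do not improve those conditions.

\vskip2pt
\noindent\textbf{Outline of paper:} Section \ref{sec:prelim} contains the definitions and the results. Section \ref{sec:cont} treats continuous entries, Section \ref{sec:levy} treats L\'evy entries, and Section \ref{sec:block} treats the block matrices.

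\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Random processes and test functions}\label{subsec:proc}
Continuous processes are viewed as random elements of $C([0,\infty),\R^r)$, with the topology of locally uniform convergence. We write $\|\cdot\|_q$ for the $L^q$ norm, $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Constants count as Gaussian variables. Put $R(s,t)=\E[a(s)a(t)]$ and $\sigma_t=R(t,t)^{1/2}$.

\begin{assumption}\label{ass:input}
The process $a$ is centered and continuous, and $a(0)$ has all moments. There is $\gamma>0$ such that, for all $q,T<\infty$,
\[
\|a(t)-a(s)\|_q\le C_{q,T}|t-s|^\gamma,\qquad s,t\in[0,T].
\]
\end{assumption}

Examples are Brownian motion, the Ornstein--Uhlenbeck process, fractional Brownian motion with any Hurst index, and centered geometric Brownian motion, whose marginals at positive times are M-indeterminate.

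\begin{definition}
Let $\nu=1$ if $a$ is a Gaussian process and $\nu=2$ otherwise. Let $C^\nu_{\rm pol}$ be the set of real $f\in C^\nu(\R)$ such that $f^{(\nu)}$ is polynomially bounded. Let $\FF_\nu\subset C^\nu_{\rm pol}$ consist of those $f$ for which there are $K,\delta>0$ with
\[
|f^{(\nu)}(x)-f^{(\nu)}(y)|\le K(1+|x|+|y|)^K|x-y|^\delta,\qquad x,y\in\R.
\]
\end{definition}

For a real vector $x=(x_\alpha)$, set $X[x]=b^{-1/2}\sum_\alpha x_\alpha E_\alpha$ and $F_f(x)=\tau\Tr f(X[x])$. Throughout, $g=(g_\alpha)$ has independent standard Gaussian coordinates. The weights of the series in the limit come from the numbers
\begin{equation}\label{eq:c}
c_{n,\alpha}(f,t)=\E\big[(\partial_\alpha F_f)(\sigma_tg)\big]=\frac{1}{\sqrt{Nm}}\,\E\Tr\big(f'(X[\sigma_tg])E_\alpha\big).
\end{equation}

\subsection{Sentences and circuits}
We use the language of \cite{BDJ,BS,KMS1}, but allow words of different lengths. A \emph{sentence} $W=(w_1,\dots,w_k)$ with word lengths $p_1,\dots,p_k\ge1$ is a partition of the positions $\{(r,i):r\in[k],\,i\in[p_r]\}$. Its blocks are called \emph{letters}, and $|W|=\sum_r p_r$. A letter is \emph{shared} if it occurs in at least two words.

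\begin{definition}
A sentence with $k\ge2$ words is \emph{admissible} if every letter occurs at least twice and the graph that joins two words when they have a common letter is connected. An admissible sentence is \emph{special} if each unshared letter occurs exactly twice and one of the following holds:
\begin{enumerate}
\item[(a)] $k=2$, and every shared letter occurs once in each word;
\item[(b)] $k=2$, and there is only one shared letter, which occurs at most twice in each word;
\item[(c)] $k\ge3$, and there is only one shared letter, which occurs once in every word.
\end{enumerate}
In case (c), $W$ is a \emph{clique sentence}.
\end{definition}

By parity, the special sentences with two words of length $p$ form two classes. These are the class $\PP_2(p,p)$ described in (a), and the class $\PP_{2,4}(p,p)$ in which the only shared letter occurs twice in each word.

A \emph{circuit} of length $p$ is a map $\pi:\{0,\dots,p\}\to[N]$ with $\pi(0)=\pi(p)$ whose edges $(\pi(i-1),\pi(i))$ all lie in $\Delta$. Let $\Pi_n(W)$ be the set of $k$-tuples of circuits of lengths $p_1,\dots,p_k$ in which two edges have the same label exactly when their positions carry the same letter. Put
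\[
\theta_n(W)=\tau^kb^{-|W|/2}\,\#\Pi_n(W).
\]

\begin{definition}
Condition (C) holds if $\theta_n(W)$ converges for every special sentence $W$. Condition (C$_p$) holds if it converges for the special sentences all of whose words have length $p$.
\end{definition}

For $b=m=N$, condition (C$_p$) is the part of (H1) that concerns sentences with a single cluster. By Lemma \ref{lem:count} below, each $\theta_n(W)$ with $W$ admissible is bounded. Hence \emph{every subsequence has a further subsequence along which} (C) \emph{holds}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:pattern} and \ref{ass:input} hold, and let $f_1,\dots,f_r\in\FF_\nu$.
\begin{enumerate}
\item[(a)] The sequence $(\kappa_{f_1},\dots,\kappa_{f_r})$ is tight in $C([0,\infty),\R^r)$.
\item[(b)] Under {\rm(C)}, it converges in distribution to $(\Gamma_{f_1},\dots,\Gamma_{f_r})$, where
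\begin{equation}\label{eq:limit}
\Gamma_f(t)=Z_f(t)+\sum_{j\ge1}c_j(f,t)\,\tilde a_j(t).
\end{equation}
Here the $\tilde a_j$ are independent copies of $a$, the weights are deterministic with $\sum_jc_j(f,t)^2<\infty$, and $(Z_{f_1},\dots,Z_{f_r})$ is a continuous centered Gaussian process, independent of the $\tilde a_j$, with
\begin{equation}\label{eq:covZ}
\E[Z_f(s)Z_\phi(t)]=\lim_{n\to\infty}\E[\kappa_f(s)\kappa_\phi(t)]-R(s,t)\sum_jc_j(f,s)c_j(\phi,t).
\end{equation}
For the single test function $x^p$, condition {\rm(C$_p$)} suffices.
\item[(c)] The limit in {\rm(b)} is a Gaussian process if $a$ is Gaussian, or if $m=o(N)$, or if all $f_i$ are even. If $a(t)$ is not Gaussian, then $\Gamma_f(t)$ is Gaussian if and only if $\max_\alpha|c_{n,\alpha}(f,t)|\to0$.
\end{enumerate}
\end{theorem}

Taking $a$ constant in time gives convergence in distribution for odd $p$ in the i.i.d.\ setting of \cite{KMS1}, with no determinacy hypothesis. For Gaussian inputs there is an exact criterion for convergence. For $1\le j\le p$ with $j\equiv p\pmod 2$, put
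\[
\beta_{n,j}=\sum_{\substack{W\in\PP_2(p,p)\\ W\text{ has $j$ shared letters}}}\theta_n(W)+2\cdot\one\{j=2\}\sum_{W\in\PP_{2,4}(p,p)}\theta_n(W).
\]

\begin{theorem}\label{thm:gauss}
Suppose that Assumptions \ref{ass:pattern} and \ref{ass:input} hold and that $a$ is Gaussian.
\begin{enumerate}
\item[(a)] For $f_1,\dots,f_r\in\FF_1$, the process $(\kappa_{f_1},\dots,\kappa_{f_r})$ converges in distribution if and only if its covariance function converges pointwise. The limit is then a centered Gaussian process, and all joint moments converge. If $\sigma_t$ is constant, this holds for all $f_i\in C^1_{\rm pol}$.
\item[(b)] Let $a$ be a Brownian motion or a stationary Ornstein--Uhlenbeck process, and let $p\ge1$. Then $\kappa_p$ converges in distribution if and only if the $\lceil p/2\rceil$ limits $\beta_j=\lim_n\beta_{n,j}$ exist. The limit is Gaussian, with covariance $\sum_j\beta_jR(s,t)^j(\sigma_s\sigma_t)^{p-j}$.
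\end{enumerate}
In particular, {\rm(H1)} implies {\rm(H2)} in Theorem \ref{thm:KMS}.
\end{theorem}

\begin{theorem}\label{thm:levy}
Suppose that Assumption \ref{ass:pattern} and {\rm(C)} hold. Let $a$ be a centered L\'evy process with all moments finite, and let $f_1,\dots,f_r$ be polynomials. Then $(\kappa_{f_1},\dots,\kappa_{f_r})$ converges in distribution in the Skorokhod space $D([0,\infty),\R^r)$, and the finite dimensional distributions of the limit are given by \eqref{eq:limit} and \eqref{eq:covZ}.
\end{theorem}

\begin{example}\label{ex:diag}
Let $u_j\ge0$ with $\sum_ju_j\le1$. Give the label $j$ to $\lfloor u_jN\rfloor$ diagonal positions, set all other entries to zero, and take $b=m=N$. Since $\#\Pi_n(W)\le N^k$, only sentences whose words have length one contribute, and (C) holds. Here $\kappa_1(t)=N^{-1}\Tr A_n(t)\to\sum_ju_ja_j(t)$, so the series in \eqref{eq:limit} can have infinitely many non-zero terms. If $u_1=1$ and $f(x)=|x|$, then $\kappa_f(t)=|a_1(t)|-\E|a_1(t)|$. Thus Theorem \ref{thm:gauss}(a) is false for Lipschitz test functions.
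\end{example}

We next apply the theorems to block matrices with any number of levels. The \emph{block product} of patterns $(N_e,L_e,\Delta_e)$, $1\le e\le D$, has index set $\prod_e[N_e]$. The position $(i,j)$ belongs to $\Delta$ if $(i_e,j_e)\in\Delta_e$ for all $e$, and its label is $(L_e(i_e,j_e))_{e\le D}$.

\begin{corollary}\label{cor:block}
Consider a block product of a fixed number of levels, each of one of the following types, and not all of type {\rm(d)}:
\begin{enumerate}
\item[(a)] Wigner, with $N_e\to\infty$ and $(b_e,m_e)=(N_e,1)$;
\item[(b)] Hankel, with $N_e\to\infty$ and $(b_e,m_e)=(N_e,N_e)$;
\item[(c)] Toeplitz restricted to $|i-j|\le h_e$, where $h_e\to\infty$ and $h_e/N_e$ has a limit in $[0,1]$, with $(b_e,m_e)=(2h_e+1,N_e)$;
\item[(d)] a fixed non-empty pattern, with $(b_e,m_e)=(N_e,N_e)$.
\end{enumerate}
Then Assumption \ref{ass:pattern} and {\rm(C)} hold with $b=\prod b_e$ and $m=\prod m_e$, whatever the relative growth rates of the levels. Consequently, under Assumption \ref{ass:input}, $\kappa_f$ converges for every $f\in\FF_\nu$. The limit is Gaussian if some level has type {\rm(a)}. Moreover, $\Var\Gamma_{x^2}(t)>0$ whenever $\Var(a(t)^2)>0$.
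\end{corollary}

The statistic of Theorem \ref{thm:KMS} equals $(m/N)^{1/2}(b/N)^{(p-1)/2}\kappa_p$. It therefore tends to zero as soon as one level has type (a).

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gauss}: continuous entries}\label{sec:cont}

Assumption \ref{ass:pattern} is in force from now on. Constants $C$ do not depend on $n$.

\subsection{Proof idea}
The theorems follow from two propositions.

\begin{proposition}\label{prop:fdd}
Let $a$ be any centered process with all moments finite. Under {\rm(C)}, the finite dimensional distributions of $\{\kappa_f(t):f\in C^\nu_{\rm pol},\,t\ge0\}$ converge to those given by \eqref{eq:limit} and \eqref{eq:covZ}. For $\{\kappa_p(t):t\ge0\}$, condition {\rm(C$_p$)} suffices.
\end{proposition}

\begin{proposition}\label{prop:tight}
Suppose that Assumption \ref{ass:input} holds. Let $f\in\FF_\nu$, or let $a$ be Gaussian with constant variance and $f\in C^1_{\rm pol}$. There is $\epsilon>0$ such that, for all $T$, all even $q\ge2$ and all $n$,
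\[
\|\kappa_f(t)\|_q\le C_{q,T},\qquad\|\kappa_f(t)-\kappa_f(s)\|_q\le C_{q,T}|t-s|^\epsilon,\qquad s,t\in[0,T].
\]
\end{proposition}

For Proposition \ref{prop:fdd} we compute cumulants. Those of order at least three come only from clique sentences, and agree asymptotically with the cumulants of the linear form $\sum_\alpha c_{n,\alpha}a_\alpha$. This identifies the limit for bounded inputs. The form \eqref{eq:limit} is preserved when a truncation is removed, which is why determinacy is not needed. For Proposition \ref{prop:tight} we bound the increments of the trace of a resolvent, and combine this with a fixed-time bound that involves only $\nu$ derivatives of $f$.

\subsection{Counting circuits}
For $b=m=N$ and words of equal length, the next lemma is due to \cite{KMS1}, building on \cite{BDJ}. Our proof averages over a random order of the words, a device familiar from Radhakrishnan's proof of Br\'egman's theorem \cite{Rad}.

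\begin{lemma}\label{lem:count}
If $W$ is admissible, then $\theta_n(W)\le B^{|W|}$. If moreover $W$ is not special, then $\theta_n(W)\to0$.
\end{lemma}

\begin{proof}
Let $W$ have $k$ words and $\ell$ letters, and fix an order of the words. A letter of a word $w$ is \emph{new} if it occurs in no earlier word. Call $w$ \emph{initial} if all its letters are new, and \emph{closing} if some new letter occurs exactly once in $w$. Let $I$ and $S$ be the numbers of initial and closing words.

We choose the circuits in this order. If $w$ is closing, delete from its cycle one edge carrying a new letter that occurs once in $w$. Otherwise cut the cycle at a vertex. In either case we get a path whose vertices determine the circuit. If $w$ is initial, choose one vertex of the path, in $N$ ways. If not, the path has an edge whose label is already known, and we choose its two ends in at most $Bm$ ways. Then extend along the path in both directions. An edge with a known label gives at most $B$ choices for the next vertex, and any other edge gives at most $b$ choices. Each new letter produces one factor $b$, except the letter of the deleted edge. Therefore
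\[
\#\Pi_n(W)\le B^{|W|}N^Im^{k-I}b^{\ell-S}.
\]
Take the geometric mean over all $k!$ orders. With $\mathbf E$ and $\mathbf P$ referring to a uniformly random order, we obtain
\begin{equation}\label{eq:avg}
\theta_n(W)\le B^{|W|}\Big(\frac mN\Big)^{k/2-\mathbf EI}b^{-e(W)},\qquad e(W)=\mathbf ES+\frac{|W|}2-\ell-\frac k2.
\end{equation}
Every word shares a letter with another word, so $\mathbf EI\le k/2$. Since $m\le N$ and $b\to\infty$, it remains to show that $e(W)\ge0$, with equality only if $W$ is special.

Let $n_{x,w}$ be the number of occurrences of the letter $x$ in $w$, and let $j_x$ be the number of words containing $x$. Then $e(W)=\sum_we_w$, where
\begin{equation}\label{eq:ew}
e_w=\mathbf P(w\text{ is closing})+\sum_{x:\,n_{x,w}\ge1}\Big(\frac{n_{x,w}}2-\frac1{j_x}\Big)-\frac12.
\end{equation}
Each summand is non-negative, because $n_{x,w}\ge2$ or $j_x\ge2$. Take a shared letter $x$ of $w$. If $n_{x,w}\ge2$, its summand is at least $1/2$. If $n_{x,w}=1$, its summand is $1/2-1/j_x$, and $w$ is closing with probability at least $1/j_x$. In both cases $e_w\ge0$.

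Suppose now that $e_w=0$ for all $w$. For any choice of the shared letter $x$ above, all other summands in \eqref{eq:ew} must vanish. So unshared letters occur exactly twice, and every shared letter $y\ne x$ of $w$ has $n_{y,w}=1$ and $j_y=2$. This leaves three possibilities:
\begin{itemize}
\item $w$ has one shared letter, and it occurs once in $w$;
\item $w$ has one shared letter $x$, and $n_{x,w}=j_x=2$;
\item $w$ has several shared letters, each occurring once in $w$ and lying in exactly one other word.
\end{itemize}
In the last case $w$ is closing with probability $1/2$. The other word is then the same for all the shared letters, since otherwise this probability would be at least $2/3$.

Thus all shared letters of $w$ lie in one and the same set $J_w$ of words, and $J_{w'}=J_w$ for $w'\in J_w$. By connectedness, $J_w$ contains all the words. If $k\ge3$, only the first possibility can occur, and $W$ is a clique sentence. If $k=2$, we get (a) or (b) in the definition of a special sentence.
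\end{proof}

\subsection{Moment bounds}
Let $D_\alpha$ be the diagonal matrix of row sums of $E_\alpha$. Assumption \ref{ass:pattern} and the Cauchy--Schwarz inequality give $\|E_\alpha\|_{\rm op}\le B$, $E_\alpha^2\preceq BD_\alpha$ and $\sum_\alpha D_\alpha\preceq b\,\mathrm{Id}$. Also $\Tr D_\alpha=\|E_\alpha\|_{\HS}^2=\mu_\alpha$, and the $E_\alpha$ have disjoint supports. Hence, for any complex matrix $M$,
\begin{gather}
\sum_\alpha|\Tr(E_\alpha M)|^2\le Bm\|M\|_{\HS}^2,\qquad\sum_\alpha\|ME_\alpha\|_{\HS}^2\le Bb\|M\|_{\HS}^2,\label{eq:bessel}\\
\sum_\alpha\mu_\alpha\le Nb,\qquad\frac{\tau^2\mu_\alpha}{b^2}\le\frac B{Nb}.\label{eq:mu}
\end{gather}

We need a variant of the $L^q$ Efron--Stein inequalities of \cite{BBLM}. Let $\xi=(\xi_\alpha)$ be a finite family of independent random vectors and $\xi'$ an independent copy. Let $\xi^{(\alpha)}$ be $\xi$ with $\xi_\alpha$ replaced by $\xi'_\alpha$.

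\begin{lemma}\label{lem:ES}
Let $q\ge2$ and $\Phi(\xi),\Psi_\alpha(\xi)\in L^q$, and put $Y_\alpha=\Phi(\xi^{(\alpha)})-\Psi_\alpha(\xi)$. Then
\[
\|\Phi(\xi)-\E\Phi(\xi)\|_q\le C_q\Big\|\Big(\sum_\alpha|Y_\alpha|^2\Big)^{1/2}\Big\|_q.
\]
\end{lemma}

\begin{proof}
Number the indices $1,2,\dots$, and let $\GG_\alpha=\sigma(\xi_1,\dots,\xi_\alpha)$. Let $d_\alpha(\xi_1,\dots,\xi_\alpha)$ be the martingale differences of $\Phi(\xi)$. Since $\xi'_\alpha$ is independent of $\xi$,
\[
d_\alpha(\xi_1,\dots,\xi_{\alpha-1},\xi'_\alpha)=\E[Y_\alpha\mid\GG_{\alpha-1},\xi'_\alpha]-\E[Y_\alpha\mid\GG_{\alpha-1}].
\]
So $\E[|d_\alpha|^2\mid\GG_{\alpha-1}]\le\E[|Y_\alpha|^2\mid\GG_{\alpha-1}]$ and $\|d_\alpha\|_q\le2\|Y_\alpha\|_q$. We now use two inequalities from \cite[Sections 20 and 21]{Bur}:
\begin{gather*}
\Big\|\sum d_\alpha\Big\|_q\le C_q\Big\|\sum\E[|d_\alpha|^2\mid\GG_{\alpha-1}]\Big\|_{q/2}^{1/2}+C_q\Big(\sum\|d_\alpha\|_q^q\Big)^{1/q},\\
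\Big\|\sum\E[V_\alpha\mid\GG_{\alpha-1}]\Big\|_{q/2}\le C_q\Big\|\sum V_\alpha\Big\|_{q/2}\quad\text{for arbitrary }V_\alpha\ge0.
\end{gather*}
Together with $\sum|Y_\alpha|^q\le(\sum|Y_\alpha|^2)^{q/2}$, they prove the lemma.
\end{proof}

For an integer $k\ge1$, define
\[
|f|_k=\max_{1\le i\le\nu}\,\sup_{x\in\R}\frac{|f^{(i)}(x)|}{1+x^{2k}},
\]
and let $c_n(f,t)$ be the vector $(c_{n,\alpha}(f,t))_\alpha$.

\begin{lemma}\label{lem:fixed}
Let $a(t)$ be centered with all moments finite, let $q\ge2$ be even, and let $f\in C^\nu(\R)$ with $|f|_k<\infty$. Then
\begin{equation}\label{eq:fixed}
\|\kappa_f(t)\|_q+|c_n(f,t)|\le C|f|_k,
\end{equation}
where $C$ depends only on $q,k,B$ and an upper bound for $\|a(t)\|_{4kq}$. Moreover, for a constant $C_0$ independent of $k$ and $f$,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\big(\|\kappa_f(t)\|_2+|c_n(f,t)|\big)\le(C_0k)^k|f|_k.
\end{equation}
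\end{lemma}

\begin{proof}
Put $l=2kq$. Consider vectors $x$ with independent centered coordinates such that $\E x_\alpha^2\le\sigma_t^2$ and $\|x_\alpha\|_{2l}\le\max(\|a(t)\|_{2l},\|\sigma_tg_\alpha\|_{2l})$. A word of length $2l$ with $\ell$ letters corresponds to at most $b^\ell B^{2l-\ell}$ circuits from a given vertex. It contributes to $\E(X[x]^{2l})_{ii}$ only if no letter occurs exactly once. Then $\ell\le l$, with equality for at most $(2l)^l$ words. Hence
\[
\E(X[x]^{2l})_{ii}\le(2lB\sigma_t^2)^l+C/b.
\]
Let $M_n$ be the supremum of $(\E[(1+X[x]^{2k})^{2q}]_{ii})^{1/(2q)}$ over these $x$ and all $i$. Then $M_n\le C$, and for $q=2$ we have $\limsup_nM_n\le1+(8kB\sigma_t^2)^k$. It suffices to bound the left side of \eqref{eq:fixed} by $C'|f|_kM_n$, with $C'$ depending only on $q$, $B$ and a bound for $\|a(t)\|_{4q}$.

Write $F=F_f$. By \eqref{eq:bessel}, $|\nabla F(x)|^2\le BN^{-1}\Tr f'(X[x])^2$. Jensen's inequality gives
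\begin{equation}\label{eq:grad}
\big\||\nabla F(x)|\big\|_q\le\sqrt B\,|f|_kM_n.
\end{equation}
With $x=\sigma_tg$, this bounds $|c_n(f,t)|$.

\emph{Gaussian inputs.} We use the rotation argument of Maurey and Pisier \cite{Pis}. Let $g'$ be an independent copy of $g$, and let $g^u=g\cos u+g'\sin u$. The derivative of $g^u$ in $u$ is a standard Gaussian vector independent of $g^u$. Integrating $\frac{d}{du}F(\sigma_tg^u)$ and using \eqref{eq:grad}, we get
\begin{equation}\label{eq:rot}
\|F(\sigma_tg^\vartheta)-F(\sigma_tg)\|_q\le C_q\sqrt B\,\sigma_t\vartheta\,|f|_kM_n,\qquad\vartheta\ge0.
\end{equation}
The choice $\vartheta=\pi/2$ and Jensen's inequality bound $\|\kappa_f(t)\|_q$.

\emph{General inputs.} Now $\nu=2$. Let $\lambda_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $X[x]$. The standard formula for the second derivative of a trace is
\[
\partial_\alpha^2F(x)=\frac\tau b\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\langle v_i,E_\alpha v_j\rangle^2,
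\]
where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. The quotient has modulus at most $|f|_k(1+\lambda_i^{2k}+\lambda_j^{2k})$. Therefore
\[
|\partial_\alpha^2F(x)|\le\frac{2\tau}b|f|_k\Tr\big((1+X[x]^{2k})E_\alpha^2\big)\le\frac{2B\tau}b|f|_k\sum_i(D_\alpha)_{ii}(1+X[x]^{2k})_{ii},
\]
and $\|\partial_\alpha^2F(x)\|_{2q}\le2B|f|_kM_n\tau\mu_\alpha/b$ for the vectors $x$ considered above.

Let $\xi_\alpha=a_\alpha(t)$ and $h_\alpha=\xi'_\alpha-\xi_\alpha$. For $u\in[0,1]$, the vector $(1-u)\xi+u\xi^{(\alpha)}$ is one of these $x$. So Taylor's formula and H\"older's inequality give
\[
F(\xi^{(\alpha)})=F(\xi)+h_\alpha\partial_\alpha F(\xi)+r_\alpha,\qquad\|r_\alpha\|_q\le B\|h_\alpha\|_{4q}^2|f|_kM_n\frac{\tau\mu_\alpha}b.
\]
Apply Lemma \ref{lem:ES} with $\Psi_\alpha=F-\xi_\alpha\partial_\alpha F$, so that $Y_\alpha=\xi'_\alpha\partial_\alpha F(\xi)+r_\alpha$. Minkowski's inequality in $L^{q/2}$, used conditionally on $\xi$ for the first term, yields
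\[
\|\kappa_f(t)\|_q\le C_q\|a(t)\|_q\big\||\nabla F(\xi)|\big\|_q+C_q\Big(\sum_\alpha\|r_\alpha\|_q^2\Big)^{1/2}.
\]
By \eqref{eq:mu}, $\sum_\alpha(\tau\mu_\alpha/b)^2\le B$. This and \eqref{eq:grad} finish the proof.
\end{proof}

Variance bounds allow one to pass from polynomials to other test functions, as in \cite{AZ}. We need the following form of this step.

\begin{lemma}\label{lem:approx}
Let $a$ be centered with all moments finite. Fix finitely many times, and let $[f]$ be the maximum over these times of the left side of \eqref{eq:limsup}. For $f\in C^\nu_{\rm pol}$ and $\varepsilon>0$ there is a polynomial $\psi$ with $[f-\psi]<\varepsilon$.
\end{lemma}

\begin{proof}
The map $[\,\cdot\,]$ is a seminorm, bounded by $(C_0k)^k|\cdot|_k$ for every $k$. Fix a large $k$. In $|\cdot|_k$, the function $f$ is a limit of compactly supported $C^\nu$ functions, by a smooth cutoff. Each of those is a limit of its periodizations as the period grows. Each periodic $C^\nu$ function is a limit of trigonometric polynomials, by Fej\'er's theorem. So we may assume that $f(x)=\cos(\omega x+\omega')$. If $\psi_k$ is its Taylor polynomial of degree $2k$ at zero, then $|f-\psi_k|_k\le|\omega|^{2k+1}/(2k-1)!$. Hence
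\[
[f-\psi_k]\le\frac{(C_0k)^k|\omega|^{2k+1}}{(2k-1)!}\longrightarrow0\qquad(k\to\infty).\qedhere
\]
\end{proof}

\subsection{Finite dimensional convergence}

\begin{proof}[Proof of Proposition \ref{prop:fdd}]
Put $c_{n,\alpha}(p)=\E\,\partial_\alpha F_{x^p}(g)$. These numbers depend only on the pattern and its normalization. By homogeneity and Gaussian integration by parts,
\begin{equation}\label{eq:cp}
c_{n,\alpha}(x^p,t)=\sigma_t^{p-1}c_{n,\alpha}(p),\qquad c_{n,\alpha}(p)=\E[g_\alpha F_{x^p}(g)].
\end{equation}

\emph{Step 1: cumulants.} Attach independent copies $a_x$ of $a$ to the letters of a sentence, and put $a_w(t)=\prod_xa_x(t)^{n_{x,w}}$. Expanding the traces gives, for $k\ge2$,
\begin{equation}\label{eq:cum}
\cum\big(\kappa_{p_1}(t_1),\dots,\kappa_{p_k}(t_k)\big)=\sum_W\theta_n(W)\cum\big(a_{w_1}(t_1),\dots,a_{w_k}(t_k)\big),
\end{equation}
where $W$ has word lengths $p_1,\dots,p_k$. The cumulant on the right vanishes if the words split into two groups with no common letter, or if some letter occurs only once. So only admissible sentences contribute. By Lemma \ref{lem:count} and (C), all the cumulants \eqref{eq:cum} converge.

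Let $k\ge3$, so that only clique sentences contribute to the limit. In a clique sentence with shared letter $x$, we have $a_{w_r}(t_r)=a_x(t_r)V_r$, where $a_x,V_1,\dots,V_k$ are independent and $\E V_r=\sigma_{t_r}^{p_r-1}$. By the moment-cumulant formula, its cumulant equals $\cum(a(t_1),\dots,a(t_k))\prod_r\sigma_{t_r}^{p_r-1}$.

On the other hand, define $g_w$ from standard Gaussian variables in the same way as $a_w$. Then \eqref{eq:cp} gives
\[
\sum_\alpha\prod_{r=1}^kc_{n,\alpha}(p_r)=\sum_W\theta_n(W)\sum_{x}\prod_{r=1}^k\E[g_xg_{w_r}],
\]
where $x$ runs over the letters of $W$. In a non-zero term, $x$ occurs an odd number of times in every word, and every other letter occurs an even number of times in every word. Thus $W$ is admissible, and again only clique sentences contribute to the limit. For these, the inner sum is $1$. By multilinearity, for polynomials $f_1,\dots,f_k$ and $k\ge3$,
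\begin{multline}\label{eq:cumlin}
\cum\big(\kappa_{f_1}(t_1),\dots,\kappa_{f_k}(t_k)\big)\\
=\cum\big(a(t_1),\dots,a(t_k)\big)\sum_\alpha\prod_{r=1}^kc_{n,\alpha}(f_r,t_r)+o(1).
\end{multline}

\emph{Step 2: the weights.} By Lemma \ref{lem:fixed}, there are $\varepsilon_p>0$ such that the numbers $s_{n,\alpha}=\sum_{p\ge1}\varepsilon_pc_{n,\alpha}(p)^2$ satisfy $\sum_\alpha s_{n,\alpha}\le1$ for all $n$. List the labels as $\alpha_1(n),\alpha_2(n),\dots$ in non-increasing order of $s_{n,\alpha}$. Then
\begin{equation}\label{eq:tail}
|c_{n,\alpha_j(n)}(p)|\le(\varepsilon_pj)^{-1/2}.
\end{equation}
Choose a subsequence $\mathcal N$ along which $c_{n,\alpha_j(n)}(p)$ has a limit $c_j(p)$ for all $j$ and $p$. It can be chosen inside any given subsequence. By \eqref{eq:tail}, the convergence is uniform in $j$. By \eqref{eq:cp} and Lemma \ref{lem:approx}, for every $f\in C^\nu_{\rm pol}$ and $t\ge0$ there are numbers $c_j(f,t)$, linear in $f$, with
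\begin{equation}\label{eq:cj}
\sup_j|c_{n,\alpha_j(n)}(f,t)-c_j(f,t)|\to0\quad\text{along }\mathcal N.
\end{equation}
Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\sum_jc_j(f,t)^2\le\limsup_n|c_n(f,t)|^2<\infty.
\end{equation}
Hence $S_f(t)=\sum_jc_j(f,t)\tilde a_j(t)$ converges in every $L^q$. By \eqref{eq:tail}, dominated convergence applies to the sum in \eqref{eq:cumlin} when $k\ge3$. So, for polynomial test functions, the limiting cumulants of order at least three are those of the variables $S_f(t)$.

\emph{Step 3: the Gaussian part.} We show that the right side of \eqref{eq:covZ} is a non-negative definite kernel when the test functions are polynomials. A circuit contributes to $\E[a_\alpha(s)\kappa_p(t)]$ only if it contains the label $\alpha$ and each of its other labels occurs at least twice. If there are $l$ other labels, then $2l\le p-1$. Starting from an edge labelled $\alpha$, we find at most $Cmb^l$ such circuits. Their total contribution is at most
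\begin{equation}\label{eq:onelabel}
C\tau b^{-p/2}mb^l=C(m/N)^{1/2}\,b^{\,l-(p-1)/2}.
\end{equation}
If $2l=p-1$, then $\alpha$ occurs once and every other label occurs twice, so the expectation attached to the circuit is $R(s,t)\sigma_t^{p-1}$. Comparing with the same computation for $\E[g_\alpha F_{x^p}(g)]$, we get, for every polynomial $f$,
\[
\E[a_\alpha(s)\kappa_f(t)]=R(s,t)\,c_{n,\alpha}(f,t)+O(b^{-1/2}),\quad\text{uniformly in }\alpha.
\]
For fixed $J$, the covariance kernel of $\kappa_f(t)-\sum_{j\le J}c_j(f,t)a_{\alpha_j(n)}(t)$ therefore converges along $\mathcal N$ to the right side of \eqref{eq:covZ} with the sum restricted to $j\le J$. Letting $J\to\infty$ proves the claim. Thus $Z_f$ and $\Gamma_f=Z_f+S_f$ are defined for polynomials. All joint cumulants of the $\kappa_f(t)$ converge to those of the $\Gamma_f(t)$. By Step 1, this holds along the full sequence.

\emph{Step 4: polynomial test functions.} Fix finitely many polynomials and times. If $a$ is bounded at these times, then Hoeffding's lemma shows that every linear combination of the $\Gamma_f(t)$ has a finite moment generating function. The moment method and the Cram\'er--Wold device give convergence in distribution.

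In general, let $a^K(t)$ be $a(t)\one\{|a(t)|\le K\}$ minus its mean. Let $\kappa^K$, $S^K$ and $\Gamma^K$ correspond to $a^K$, with the same numbers $c_j(p)$. As in \eqref{eq:cum},
\[
\|\kappa_p(t)-\kappa_p^K(t)\|_2^2=\sum_W\theta_n(W)\Cov\big(a_{w_1}(t)-a_{w_1}^K(t),\,a_{w_2}(t)-a_{w_2}^K(t)\big),
\]
where $W$ runs over the admissible sentences with two words of length $p$. By Lemma \ref{lem:count}, this tends to zero as $K\to\infty$, uniformly in $n$. Also $S_f^K(t)\to S_f(t)$ in $L^2$, by \eqref{eq:cp}. So the kernels \eqref{eq:covZ} converge, and $\Gamma^K\to\Gamma$ in finite dimensional distributions. Letting first $n$ and then $K$ tend to infinity proves the proposition for polynomials. For $\kappa_p$ alone, we have used the convergence of $\theta_n(W)$ only for words of length $p$.

\emph{Step 5: general test functions.} For $f\in C^\nu_{\rm pol}$, choose polynomials $\psi_i$ with $[f-\psi_i]\to0$. Then $\limsup_n\|\kappa_f(t)-\kappa_{\psi_i}(t)\|_2\to0$, and $S_{\psi_i}(t)\to S_f(t)$ in $L^2$ by \eqref{eq:fatou}. Hence the limit in \eqref{eq:covZ} exists, and the kernel is a limit of the non-negative definite kernels for polynomials. The approximation argument of Step 4 completes the proof.
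\end{proof}

\subsection{Tightness}
We extend \eqref{eq:kappa} to complex test functions by linearity.

\begin{lemma}\label{lem:res}
Suppose that Assumption \ref{ass:input} holds. Let $f_z(x)=(x-z)^{-1}$ with $\operatorname{Im}z=\eta\in(0,1]$. For even $q\ge2$ and $s,t\in[0,T]$ with $|t-s|\le1$,
\[
\|\kappa_{f_z}(t)-\kappa_{f_z}(s)\|_q\le C_{q,T}\,\eta^{-5}|t-s|^{\gamma/2}.
\]
\end{lemma}

\begin{proof}
Put $\rho=|t-s|^\gamma$, $G=(X(t)-z)^{-1}$, $H=(X(s)-z)^{-1}$ and $K=X(t)-X(s)$. Let
\[
U^2=\frac1N\|K\|_{\HS}^2=\frac1{Nb}\sum_\alpha\mu_\alpha\big(a_\alpha(t)-a_\alpha(s)\big)^2,\qquad U\ge0.
\]
Then $\|U\|_q\le C\rho$ by \eqref{eq:mu}. All resolvents have operator norm at most $\eta^{-1}$, so $\|G^2-H^2\|_{\HS}\le2\eta^{-3}\sqrt N\,U$.

We apply Lemma \ref{lem:ES} to $\xi_\alpha=(a_\alpha(t),a_\alpha(s))$ and $\Phi=\tau\Tr(G-H)$. Let $h_\alpha=a'_\alpha(t)-a_\alpha(t)$ and $\tilde h_\alpha=a'_\alpha(s)-a_\alpha(s)$. Let $G_\alpha$ and $H_\alpha$ be the resolvents corresponding to $\xi^{(\alpha)}$. Two applications of the resolvent identity give
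\[
\Tr G_\alpha-\Tr G=-\frac{h_\alpha}{\sqrt b}\Tr(E_\alpha G^2)+\frac{h_\alpha^2}b\Tr(E_\alpha G_\alpha E_\alpha G^2),
\]
and similarly for $H$. Absorbing into $\Psi_\alpha$ the terms that depend only on $\xi$, we may take $Y_\alpha=Y'_\alpha+Y''_\alpha$, where
\begin{align*}
Y'_\alpha&=-\frac1{\sqrt{Nm}}\Big[\big(a'_\alpha(t)-a'_\alpha(s)\big)\Tr(E_\alpha G^2)+a'_\alpha(s)\Tr\big(E_\alpha(G^2-H^2)\big)\Big],\\
Y''_\alpha&=\frac\tau b\Big[h_\alpha^2\Tr(E_\alpha G_\alpha E_\alpha G^2)-\tilde h_\alpha^2\Tr(E_\alpha H_\alpha E_\alpha H^2)\Big].
\end{align*}
Minkowski's inequality conditionally on $\xi$, together with \eqref{eq:bessel}, shows that
\begin{equation}\label{eq:Yprime}
\Big\|\Big(\sum_\alpha|Y'_\alpha|^2\Big)^{1/2}\Big\|_q\le C\eta^{-3}\rho.
\end{equation}

We bound $Y''_\alpha$ in two ways. With $\Lambda_\alpha=(1+|h_\alpha|+|\tilde h_\alpha|)^3$, the Cauchy--Schwarz inequality for traces gives
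\begin{equation}\label{eq:crude}
|Y''_\alpha|\le\frac\tau b\,\eta^{-3}\Lambda_\alpha\mu_\alpha.
\end{equation}
Changing one factor at a time gives instead
\begin{multline*}
\frac b\tau|Y''_\alpha|\le|h_\alpha^2-\tilde h_\alpha^2|\,\eta^{-3}\mu_\alpha\\
+\tilde h_\alpha^2\sqrt{\mu_\alpha}\Big(\eta^{-2}\|(G_\alpha-H_\alpha)E_\alpha\|_{\HS}+\eta^{-1}\|(G^2-H^2)E_\alpha\|_{\HS}\Big).
\end{multline*}
To sum over $\alpha$, we must remove the dependence of the resolvents on $\alpha$. We have
\begin{align*}
G_\alpha-H_\alpha&=-G_\alpha\big(K+b^{-1/2}(h_\alpha-\tilde h_\alpha)E_\alpha\big)H_\alpha,\\
H_\alpha E_\alpha&=HE_\alpha\big(\mathrm{Id}-b^{-1/2}\tilde h_\alpha H_\alpha E_\alpha\big),
\end{align*}
and therefore
\[
\|(G_\alpha-H_\alpha)E_\alpha\|_{\HS}\le C\eta^{-2}\Big((1+|\tilde h_\alpha|)\|KHE_\alpha\|_{\HS}+|h_\alpha-\tilde h_\alpha|\sqrt{\mu_\alpha}\Big).
\]
Put $T_\alpha=\|KHE_\alpha\|_{\HS}+\|(G^2-H^2)E_\alpha\|_{\HS}$. We have shown that
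\begin{equation}\label{eq:fine}
|Y''_\alpha|\le C\frac\tau b\,\eta^{-4}\Lambda_\alpha\big(\mu_\alpha|h_\alpha-\tilde h_\alpha|+\sqrt{\mu_\alpha}\,T_\alpha\big).
\end{equation}
By \eqref{eq:bessel}, $\sum_\alpha T_\alpha^2\le CNb\,\eta^{-6}U^2$. Multiply \eqref{eq:crude} by \eqref{eq:fine}, and use \eqref{eq:mu} and the Cauchy--Schwarz inequality. This gives
\[
\sum_\alpha|Y''_\alpha|^2\le C\eta^{-10}\bigg[\sum_\alpha\frac{\mu_\alpha}{Nb}\Lambda_\alpha^2|h_\alpha-\tilde h_\alpha|+U\Big(\sum_\alpha\frac{\mu_\alpha}{Nb}\Lambda_\alpha^4\Big)^{1/2}\bigg].
\]
The weights $\mu_\alpha/(Nb)$ have sum at most one, all moments of $\Lambda_\alpha$ are bounded, and $\|h_\alpha-\tilde h_\alpha\|_q\le C\rho$. So the right side has $L^{q/2}$ norm at most $C\eta^{-10}\rho$. With \eqref{eq:Yprime} and Lemma \ref{lem:ES}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
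The bound on $\|\kappa_f(t)\|_q$ is contained in Lemma \ref{lem:fixed}. We may therefore assume that $0<|t-s|\le1$.

Let $f\in\FF_\nu$. We may take $\delta<1$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $Q\ge1$, put $\phi(x)=f(x)\chi(x/Q)$. There are positive integers $k$ and $M$, depending only on $f$, such that $|f-\phi|_k\le C/Q$, and such that $\int|\phi|$ and the $\delta$-H\"older constants of $\phi^{(i)}$, $1\le i\le\nu$, are at most $CQ^M$.

As in \cite{Shc}, we pass to resolvents through the Poisson kernel. For $0<\eta\le1$, let
\[
\phi_\eta(x)=\frac1\pi\int\frac{\eta\,\phi(y)}{(x-y)^2+\eta^2}\,dy=\frac1\pi\int\phi(y)\operatorname{Im}f_{y+i\eta}(x)\,dy.
\]
Since $\delta<1$, we have $|\phi-\phi_\eta|_k\le CQ^M\eta^\delta$. Apply Lemma \ref{lem:fixed} to $f-\phi_\eta$ at both times, and Lemma \ref{lem:res} under the integral defining $\phi_\eta$. We get
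\[
\|\kappa_f(t)-\kappa_f(s)\|_q\le C_{q,T}\big(Q^{-1}+Q^M\eta^\delta+Q^M\eta^{-5}|t-s|^{\gamma/2}\big).
\]
Choose
\[
\epsilon=\frac{\gamma}{2(M+1)(1+5/\delta)},\qquad Q=|t-s|^{-\epsilon},\qquad\eta=Q^{-(M+1)/\delta}.
\]
Each of the three terms then equals $|t-s|^\epsilon$, and $\epsilon$ does not depend on $q$.

Finally, let $a$ be Gaussian with $\sigma_t=\sigma$ for all $t$, and let $f\in C^1_{\rm pol}$. The inputs at times $s$ and $t$ have the joint law of $(\sigma g,\sigma g^\vartheta)$ for some $\vartheta\in[0,\pi]$. Since
\[
\sigma\vartheta\le\pi\sigma\sin(\vartheta/2)=\tfrac\pi2\|a(t)-a(s)\|_2,
\]
inequality \eqref{eq:rot} gives the claim with $\epsilon=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Take $q>1/\epsilon$ in Proposition \ref{prop:tight}. Kolmogorov's tightness criterion gives (a). Convergence then follows from Proposition \ref{prop:fdd}.

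By Fatou's lemma, the increments of $\Gamma_f$ satisfy the bounds of Proposition \ref{prop:tight}. For independent centered variables $V,V'$ we have $\|V\|_q\le\|V+V'\|_q$. So the increments of $Z_f$ and $S_f$ satisfy the same bounds, and both processes have continuous versions.
\end{proof}

\subsection{Gaussian process}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
If $a$ is Gaussian, then so is \eqref{eq:limit}. If $f$ is even, the symmetry $g\mapsto-g$ in \eqref{eq:c} gives $c_{n,\alpha}(f,t)=0$. If $m=o(N)$, then \eqref{eq:onelabel} gives $\max_\alpha|c_{n,\alpha}(p)|\to0$. In that case the weights $c_j(f,t)$ vanish for polynomials, and hence for all $f$ by Lemma \ref{lem:approx} and \eqref{eq:fatou}.

Suppose that $a(t)$ is not Gaussian. By Cram\'er's theorem, a sum of two independent variables is Gaussian only if both are. So $\Gamma_f(t)$ is Gaussian if and only if all $c_j(f,t)$ vanish. By \eqref{eq:cj}, this means that $\max_\alpha|c_{n,\alpha}(f,t)|\to0$ along $\mathcal N$. The subsequence $\mathcal N$ can be chosen inside any given one, and the law of $\Gamma_f(t)$ does not depend on the choice. The last assertion follows.
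\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
By Proposition \ref{prop:tight}, the sequence is tight and all its moments are bounded. Every subsequence has a further subsequence satisfying (C). By Proposition \ref{prop:fdd}, every limit point is therefore a centered Gaussian process. By uniform integrability, its moments are the limits of the corresponding moments along the subsequence. Since the covariance determines the law of a centered Gaussian process, (a) follows.

For Gaussian $a$ we have $\Cov(a(s)^2,a(t)^2)=2R(s,t)^2$. Hence \eqref{eq:cum} and Lemma \ref{lem:count} give
\[
\E[\kappa_p(s)\kappa_p(t)]=\sum_j\beta_{n,j}R(s,t)^j(\sigma_s\sigma_t)^{p-j}+o(1).
\]
For both processes in (b), the correlation $R(s,t)/(\sigma_s\sigma_t)$ takes every value in $(0,1]$. Polynomials of bounded degree converge on $(0,1]$ if and only if their coefficients converge. Thus (b) follows from (a).

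Finally, (H1) implies that all $\beta_{n,j}$ converge. The limiting moments of $\kappa_p(1)$ are then Gaussian, and so (H2) holds.
\end{proof}

\section{Proof of Theorem \ref{thm:levy}: L\'evy process entries}\label{sec:levy}

\noindent\textbf{Finite dimensional convergence.} Proposition \ref{prop:fdd} assumes no regularity in time, so it applies here.

\vskip2pt
\noindent\textbf{Tightness.} By Chentsov's criterion \cite[Theorem VI.4.1]{JS}, a sequence of c\`adl\`ag processes $V_n$ with $V_n(0)=0$ is tight if, for all $0\le s\le t\le u\le T$,
\begin{equation}\label{eq:chentsov}
\begin{gathered}
\E|V_n(t)-V_n(s)|^2\le C_T(t-s),\\
\E\big[|V_n(t)-V_n(s)|^2|V_n(u)-V_n(t)|^2\big]\le C_T(u-s)^2.
\end{gathered}
\end{equation}
By linearity, it suffices to prove these bounds for increments $U=\kappa_p(t)-\kappa_p(s)$ and $U'=\kappa_{p'}(u)-\kappa_{p'}(t)$.

The cumulants of $a(t)-a(s)$ are proportional to $t-s$. So $|\E(a(t)-a(s))^j|\le C_{j,T}(t-s)$ for every $j\ge1$. For each word $w$, expand $a_w(t)-a_w(s)$ and $a_w(u)-a_w(t)$ as polynomials in the independent variables
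\[
a_x(s),\qquad a_x(t)-a_x(s),\qquad a_x(u)-a_x(t).
\]
Every monomial of the first polynomial contains an increment over $[s,t]$. Every monomial of the second contains an increment over $[t,u]$. Insert these expansions into \eqref{eq:cum} and use the moment-cumulant formula. Each resulting term of $\cum(U,U,U',U')$ has as factors a moment of positive order of each kind of increment, and its other factors are bounded. By Lemma \ref{lem:count},
\[
|\cum(U,U,U',U')|\le C_T(t-s)(u-t).
\]
In the same way, $\E U^2\le C_T(t-s)$ and $\E U'^2\le C_T(u-t)$. Since
\[
\E[U^2U'^2]\le\cum(U,U,U',U')+3\,\E U^2\,\E U'^2,
\]
we obtain \eqref{eq:chentsov}.

Any limit point has the finite dimensional distributions \eqref{eq:limit} at times outside a countable set. It is right-continuous, and the first bound in \eqref{eq:chentsov} shows that the process \eqref{eq:limit} is continuous in $L^2$. So the finite dimensional distributions agree at all times. This identifies the limit and proves the theorem.\qed

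\section{Proof of Corollary \ref{cor:block}: block matrices}\label{sec:block}

Conditions (i)--(iii) of Assumption \ref{ass:pattern} hold for each level with the stated parameters. They pass to the block product when $B$, $b$ and $m$ are multiplied over the levels. Also $b\to\infty$, since some level is not fixed.

For an admissible $W$, define $\Pi_n^*(W)$ and $\theta_n^*(W)$ by requiring only that equal letters have equal labels. Then $\theta_n^*(W)=\sum_{W'}\theta_n(W')$, where $W'$ runs over $W$ and the sentences obtained from it by identifying letters. All these sentences are admissible. By M\"obius inversion, (C) holds if every $\theta_n^*(W)$ converges. For a block product, $\theta_n^*(W)$ is the product of the corresponding quantities for the levels. It therefore suffices to treat a single level of type (a), (b) or (c). For such a level, $\theta_n^*(W)$ is bounded by Lemma \ref{lem:count}.

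For a Wigner or Hankel level, $\Pi_n^*(W)$ consists of the points of $[N]^{|W|}$ that lie in a fixed finite union of rational subspaces, each containing $(1,\dots,1)$. Let $\varrho$ be the largest dimension of these subspaces. Counting lattice points gives $\#\Pi_n^*(W)\sim cN^\varrho$ with $c>0$. So $\theta_n^*(W)$ is asymptotic to a positive constant times a power of $N$. Being bounded, it converges.

For a Toeplitz level, describe the circuits by their starting points and their vector of steps $y\in\Z^{|W|}$. The closing and matching conditions say that $y$ lies in a fixed finite union $\mathcal S$ of rational subspaces, of largest dimension $\varrho$, say. Let $\omega_r(y)$ be the difference between the largest and smallest partial sums of the steps of the $r$th circuit. Then
\[
\#\Pi_n^*(W)=N^k\sum_{y\in\mathcal S\cap\Z^{|W|},\ |y|_\infty\le h}\ \prod_{r=1}^k\Big(1-\frac hN\,\omega_r(y/h)\Big)_+\sim cN^kh^\varrho,
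\]
by convergence of Riemann sums. Here $c>0$, because the integrand is positive near the origin. So $\theta_n^*(W)$ is asymptotic to a positive constant times a power of $h$, and again it converges. This proves (C).

The convergence of $\kappa_f$ now follows from Theorem \ref{thm:main}(b). A level of type (a) forces $m=o(N)$, so the limit is then Gaussian by Theorem \ref{thm:main}(c). Finally,
\[
\Var\kappa_2(t)=\Var\big(a(t)^2\big)\,\frac{\sum_\alpha\mu_\alpha^2}{Nmb}.
\]
The last ratio is multiplicative over the levels. For types (a), (b) and (c), its numerator and denominator are both of order $N^2$, $N^3$ and $hN^2$, respectively. For type (d) it is a positive constant. So it is bounded away from zero, which proves the last assertion.\qed

\end{document}
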